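Claude

*Autonomous unpublished manuscript*

Research Article

# Sharp Rates of Asymptotic Regularity for Strong Convergence without Viscosity for Two Normal Semigroups

Latif and Eslamian combine extragradient steps with two uniformly asymptotically regular nonexpansive semigroups and obtain strong convergence by adding a viscosity step. We determine when strong convergence survives the removal of this step for linear data in a Hilbert space: normal contraction semigroups, and equilibrium problems given by bounded positive self-adjoint operators. Suppose that the semigroups are asymptotically regular at the rate $\rho(t)/t$, with $\rho\ge1$ nondecreasing, and are sampled at the times $t_n=n$. For constant positive weights, strong convergence holds for all such data exactly when $\int_1^\infty dt/(t\sqrt{\rho(t)})=\infty$. For arbitrary weights bounded away from zero, it holds exactly when $\int_1^\infty dt/(t\rho(t))=\infty$. As an application, we obtain orthogonal operators $T,S$ for which a sequence $x_{n+1}=(x_n+T^nx_n+S^nx_n)/3$ converges weakly but not strongly.

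## 1. Introduction

Throughout, $H$ is a real Hilbert space, $\operatorname{Proj}$ denotes the metric projection, and $\rightharpoonup$ denotes weak convergence. A *linear contraction* is a linear operator of norm at most one. For a strongly continuous semigroup $\mathcal T=\{T(t):t\ge0\}$ of linear contractions, $F(\mathcal T)$ is its space of fixed vectors. Such a semigroup is *uniformly asymptotically regular* (u.a.r.) if $\|T(t+h)-T(t)\|\to0$ as $t\to\infty$ for every $h\ge0$.

Let $\rho:[1,\infty[\to[1,\infty[$ be nondecreasing. We denote by $\mathcal N(\rho)$ the class of strongly continuous u.a.r. semigroups of normal linear contractions such that
$$\|T(t+h)-T(t)\|\le Ch\,\frac{\rho(t)}t,\qquad t\ge1,\ h\ge0,\tag{1}$$
with $C$ depending on the semigroup. For example, self-adjoint contraction semigroups belong to $\mathcal N(1)$.

Latif and Eslamian [1] proposed a method for solving finitely many equilibrium problems together with the fixed point problems of two u.a.r. nonexpansive semigroups $\mathcal T,\mathcal S$. We consider it for the bifunctions $f_i(x,y)=\langle F_ix,y-x\rangle$ on $H$, where, throughout the paper, $F_1,\dots,F_m$ are self-adjoint and $0\le F_i\le LI$. The extragradient steps are then the operators $E_{n,i}=I-\lambda_{n,i}F_i+\lambda_{n,i}^2F_i^2$. With
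$$M_n=\alpha_nI+\sum_{i=1}^m\beta_{n,i}E_{n,i}+\gamma_nT(t_n)+\eta_nS(t_n),\tag{2}$$
the method reads
$$x_{n+1}=\theta_ng(x_n)+(I-\theta_nA)M_nx_n.\tag{3}$$
This is the viscosity step of Marino and Xu [2], in which $A$ is strongly positive and $g$ is a suitable multiple of a strict contraction. We number the steps from $n=1$.

We call the parameters *admissible* if the weights in (2) have sum one and a positive lower bound, and the $\lambda_{n,i}$ lie in a compact subset of $]0,1/L[$. Put $\Omega=\bigcap_i\ker F_i\cap F(\mathcal T)\cap F(\mathcal S)$. According to [1, Theorems 7 and 8], the sequence (3) converges strongly to a point of $\Omega$ when the parameters are admissible, $t_n\to\infty$, $\theta_n\to0$, and $\sum\theta_n=\infty$. A version with the powers $T^n,S^n$ of two nonexpansive mappings is stated as a mean ergodic theorem in [1, Theorem 9].

We ask whether strong convergence persists for the iteration without viscosity,
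$$x_{n+1}=M_nx_n.\tag{4}$$
For nonlinear mappings one cannot expect this, in view of the examples of Genel and Lindenstrauss [3], Hundal [4], and Bauschke et al. [5].

The linear theory suggests a different answer. Baillon et al. [6] proved strong convergence of the averaged iterates of one linear contraction, and Bartz et al. [7] recently extended this to variable weights. Products of a decreasing sequence of positive contractions converge strongly by a theorem of Ando et al. [8]. Products of finitely many orthogonal projections can diverge, as Paszkiewicz [9] and Kopecká and Müller [10] showed. However, Sakai [11] proved that they converge if each projection recurs with bounded gaps, and in (4) every constraint is used at every step.

In this paper we show that (4) can nevertheless fail to converge strongly, even with constant weights, and we find exactly which classes $\mathcal N(\rho)$ allow this. For $t_n=n$, strong convergence for all pairs in $\mathcal N(\rho)$ is equivalent to
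$$\int_1^\infty\frac{dt}{t\sqrt{\rho(t)}}=\infty\tag{5}$$
when $\gamma_n,\eta_n$ are constant (Theorem 7), and to
$$\int_1^\infty\frac{dt}{t\rho(t)}=\infty\tag{6}$$
when all admissible weights are allowed (Theorem 8). For the rates $(1+\log t)^p/t$, $p\ge0$, these conditions are $p\le2$ and $p\le1$, respectively. Section 4 treats orthogonal operators and the full method (3).

Some ingredients have known sources. Testing the increments against a late iterate, with the resulting series condition in Theorem 8(i), comes from the work of Jones [12] and Temlyakov [13] on greedy algorithms. Moving a vector along a chain of planes, as in Theorem 8(ii), is familiar from [4, 9, 10]. The main new arguments are the two halves of Theorem 7, both of which concern frequencies $\xi$ for which $n\xi$ is close to a multiple of $2\pi$.

## 2. Preliminaries

The letters $C,c$ denote positive constants that may change between lines, and $\asymp$ denotes comparability up to such constants. For $z=-a+\mathrm i\xi$ with $a\ge0$, put
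$$\Delta_t(z)=2\operatorname{Re}(1-e^{tz})=1-e^{-2at}+|1-e^{tz}|^2=2(1-e^{-at})+4e^{-at}\sin^2\frac{t\xi}2.\tag{7}$$
On the complexification of $H$, a strongly continuous semigroup of normal contractions has the form $T(t)=\int e^{tz}\,dE(z)$, where $E$ is a spectral measure on the closed left half-plane [14, Chapter 13]. We call the points of its support *spectral points* and write $\mu_x=\langle E(\cdot)x,x\rangle$.

**Lemma 1.** *Let $z=-a+\mathrm i\xi$ be a spectral point of $\mathcal T\in\mathcal N(\rho)$, and let $t,\tau\ge1$. Then, with $C$ depending only on the constant in (1),*
$$|z|\le C\rho(\tau)\left(a+\frac1\tau\right)\quad\text{if }a\le1,\tag{8}$$
$$|1-e^{tz}|\le C\rho(\tau)\left(1-e^{-2at}+\frac t\tau\right).\tag{9}$$

*Proof.* Letting $h\downarrow0$ in (1) gives $|z|e^{-au}\le C\rho(u)/u$ for $u\ge1$. The choice $u=\min\{\tau,1/a\}$ proves (8). If $at\le1$, then (9) follows from (8) and $|1-e^{tz}|\le t|z|$. Otherwise it follows from $|1-e^{tz}|\le2$. ∎

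For a sequence satisfying (4), define
$$d_n=\frac1{n^2}+\sum_i\langle F_ix_n,x_n\rangle+2\langle x_n-T(t_n)x_n,x_n\rangle+2\langle x_n-S(t_n)x_n,x_n\rangle.$$
All the terms are nonnegative. If the semigroups are normal, then $\int\Delta_{t_n}\,d\mu_{x_n}\le d_n$ for each of them. The next lemma is a standard argument.

**Lemma 2.** *Let $\mathcal T,\mathcal S$ be u.a.r. semigroups of linear contractions, let $t_n\ge1$, and let (4) hold for $n\ge n_0$ with admissible parameters. Then $\|x_n\|$ is nonincreasing, $\sum d_n<\infty$, and $x_n\rightharpoonup\operatorname{Proj}_\Omega x_{n_0}$.*

*Proof.* We have $0\le E_{n,i}\le I$ and $cF_i\le I-E_{n,i}\le CF_i$. Let $U$ be one of $E_{n,i},T(t_n),S(t_n)$, and let $w$ be its weight. Expanding the square of the convex combination gives
$$\|x_n\|^2-\|x_{n+1}\|^2\ge w\left(\|x_n\|^2-\|Ux_n\|^2\right)+\alpha_nw\|x_n-Ux_n\|^2\ge2\alpha_nw\langle x_n-Ux_n,x_n\rangle.\tag{10}$$
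Hence $\sum d_n<\infty$, $F_ix_n\to0$, and $x_n-T(t_n)x_n\to0$. For each fixed integer $j\ge1$, it follows that $x_n-T(jt_n)x_n\to0$. Therefore
$$\limsup_n\|x_n-T(h)x_n\|\le\|T(j+h)-T(j)\|\,\|x_{n_0}\|,$$
and the right side tends to zero as $j\to\infty$. The same holds for $\mathcal S$, so all weak cluster points lie in $\Omega$.

A linear contraction and its adjoint have the same fixed vectors. Thus $\Omega$ reduces all the operators, and $\operatorname{Proj}_\Omega x_n$ is constant. This identifies the weak limit. ∎

**Lemma 3.** *In Lemma 2, suppose also that $\mathcal T,\mathcal S\in\mathcal N(\rho)$, that $\{t_n\}$ is nondecreasing, and that $\|x_{n_0}\|\le1$. Then*
$$|\langle x_{k+1}-x_k,x_n\rangle|\le C\rho(n^2t_n)\sqrt{d_kd_n},\qquad n_0\le k<n.$$

*Proof.* Since $0\le I-E_{k,i}\le CF_i$, we have
$$|\langle(I-E_{k,i})x_k,x_l\rangle|\le C\sqrt{d_kd_l}\qquad\text{for all }k,l\ge n_0.\tag{11}$$
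Apply (9) with $t=t_k$ and $\tau=n^2t_n$. The expression in parentheses is at most $\Delta_{t_k}+k^{-2}$ and also at most $\Delta_{t_n}+n^{-2}$, so it is at most their geometric mean. The Cauchy–Schwarz inequality now gives the required bound for $\langle(T(t_k)-I)x_k,x_n\rangle$, and likewise for $\mathcal S$. ∎

**Lemma 4.** *Let $r\ge1$ and $K\ge r^{3/2}$. Let $z=-a+\mathrm i\xi$ satisfy $|z|\ge1/K$ and either $a>1$ or $|z|\le ra$. Then, with an absolute constant $C$,*
$$\sum_{1\le k\le K}\frac{k^{3/2}}{\Delta_k(z)}\le CK^{5/2}\sqrt r.$$

*Proof.* If $k|z|\le1$, then $\Delta_k\ge|1-e^{kz}|^2\ge k^2|z|^2/16$. These terms contribute at most $32|z|^{-5/2}\le32K^{5/2}$. If $ka\ge1/2$, then $\Delta_k\ge1/2$, and these terms contribute at most $2K^{5/2}$.

Suppose that other indices remain. They satisfy $k|z|>1$ and $ka<1/2$, which forces $|z|\le ra$ and $|\xi|\ge|z|/2$. For each of them,
$$\frac1{|z|}<k\le K_1:=\min\left\{K,\frac r{|z|}\right\},\qquad \Delta_k\ge ka+\sin^2\frac{k\xi}2\ge\frac1r+\sin^2\frac{k\xi}2.$$
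On an interval $\{k:\,|k|\xi|-2\pi j|\le\pi\}$, the sum of their reciprocals $1/\Delta_k$ is at most
$$2r+\int_{\mathbb R}\frac{du}{r^{-1}+u^2\xi^2/\pi^2}=2r+\frac{\pi^2\sqrt r}{|\xi|}.$$
Since $K_1|\xi|\ge1/2$, at most $CK_1|\xi|$ such intervals occur. The total is at most $C(r^2+K\sqrt r)\le CK\sqrt r$, and it remains to use $k^{3/2}\le K^{3/2}$. ∎

The last two lemmas serve the constructions.

**Lemma 5.** *For every skew-adjoint operator $B$ there is a semigroup $\{T_B(t)\}\in\mathcal N(\rho)$ such that, for $v$ in the domain of $B^2$ and $t,\tau\ge1$,*
$$\|T_B(t)v-v-tBv\|\le\frac t{\rho(\tau)}\|Bv\|+(t^2+2t\tau)\|B^2v\|.$$

*Proof.* Set $\phi(0)=0$, $\phi(y)=y^2+y/\rho(\max\{1,1/y\})$ for $y>0$, and $T_B(t)=e^{tB}e^{-t\phi(|B|)}$. Considering $y\le1/t$ and $y>1/t$ separately gives $ye^{-t\phi(y)}\le\rho(t)/t$. Also, $ye^{-t\phi(y)}\le t^{-1/2}$ and $\phi(y)e^{-t\phi(y)}\le1/t$. These bounds prove (1) and the u.a.r. property.

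Considering $y\le1/\tau$ and $y>1/\tau$ gives $\phi(y)\le y/\rho(\tau)+2\tau y^2$. The norm to be estimated is at most $t^2\|B^2v\|+t\|\phi(|B|)v\|$, so the assertion follows. ∎

Given $\delta\in]0,1[$, our examples will have the following properties:
$$\Omega=\{0\},\qquad x_n\rightharpoonup0,\qquad\|x_n\|\ge(1-\delta)\|x_1\|>0\quad\text{for all }n.\tag{12}$$

**Lemma 6.** *Let $F_i=0$, $\mathcal T,\mathcal S\in\mathcal N(\rho)$, and $t_n\ge1$, with admissible parameters. Let $Q$ be an orthogonal projection and $c\in]0,1/2]$, and assume that $\|M_nx\|^2\le\|x\|^2-c\|Qx\|^2$ for all $n$ and $x$. Suppose that $v_n\rightharpoonup0$ are unit vectors and that $w_n=M_nv_n-v_{n+1}$ satisfies*
$$\sum_{n\ge1}\left(4\|(I-Q)w_n\|+c^{-1}\|Qw_n\|^2\right)\le\frac{\delta^2}8.$$
*Then, for the restrictions of the semigroups to $\Omega^\perp$, some sequence (4) satisfies (12).*

*Proof.* Start (4) at $x_1=v_1$ and put $y_n=x_n-v_n$. Then $\|y_n\|\le2$ and $y_{n+1}=M_ny_n+w_n$. Hence
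$$\begin{aligned}\|y_{n+1}\|^2&\le\|M_ny_n\|^2+2\langle w_n,y_{n+1}\rangle\\&\le\|y_n\|^2-c\|Qy_n\|^2+4\|(I-Q)w_n\|+c^{-1}\|Qw_n\|^2+c\|Qy_{n+1}\|^2.\end{aligned}$$
Summation gives $\|y_n\|^2-c\|Qy_n\|^2\le\delta^2/8$, so $\|y_n\|\le\delta/2$. By Lemma 2, $x_n\rightharpoonup p=\operatorname{Proj}_\Omega x_1$, and thus $\|p\|\le\delta/2$. The vectors $x_n-p\in\Omega^\perp$ satisfy (4) and have norms in $[1-\delta,1]$. Since $\Omega$ is reducing, the restrictions remain in $\mathcal N(\rho)$. ∎

## 3. Main Results

We first treat constant weights for the two semigroups.

**Theorem 7.** *Let $t_n=n$, and let the parameters be admissible with $\gamma_n=\gamma$ and $\eta_n=\eta$ for all $n$.*

(i) *If (5) holds and $\mathcal T,\mathcal S\in\mathcal N(\rho)$, then every sequence satisfying (4) for $n\ge n_0$ converges strongly to $\operatorname{Proj}_\Omega x_{n_0}$.*

(ii) *If (5) fails, then for every $\delta\in]0,1[$ there are $\mathcal T,\mathcal S\in\mathcal N(\rho)$ on a separable Hilbert space and a sequence (4), with all $F_i=0$, that satisfies (12).*

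*Proof of (i).* By Lemma 2 and linearity, we may assume that $x_n\rightharpoonup0$ and $\|x_{n_0}\|\le1$. Sums involving $x_k$ or $d_k$ start at $n_0$.

By (8), there is $C_1\ge1$ such that, with $r=r_N=C_1\rho(N^3)$, all spectral points of both semigroups with $a\le1$ satisfy $|z|\le(r/2)(a+N^{-3})$. Call an integer $N$ *regular* if $r\le\sqrt N$. For regular $N$,
$$|z|\ge\frac1N,\quad a\le1\quad\Longrightarrow\quad|z|\le ra.\tag{13}$$
We shall prove that, as $N\to\infty$ through regular values,
$$\lim_n\|x_n\|^2\le o(1)+C\sqrt{r_N}\,\mathcal E_N,\qquad\mathcal E_N:=\sum_{k\le N}\sqrt{\frac kN}\,d_k.\tag{14}$$

*Step 1: moving averages.* Fix a large regular $N$ and put $\Theta=N^2/\sqrt r$. Then $\Theta\ge N^{7/4}$ and $r^{3/2}\le\sqrt\Theta\le N$. For $0\le k<n\le N+1$, let $\pi_{k,n}=\prod_{k<j<n}(1-j/\Theta)$. Telescoping gives
$$\sum_{1\le k<n}\frac k\Theta\pi_{k,n}\le1,\qquad\sum_{k<n\le N}\frac n\Theta\pi_{k,n}\le1,\tag{15}$$
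where the first sum is over $k$ and the second is over $n$. For $n_0\le n\le N$, define
$$X_n=\frac1\Theta\sum_{k<n}\pi_{k,n}kx_k,\qquad Y_n=\sum_{k<n}\pi_{k,n}(x_{k+1}-x_k).$$
Then $X_{n_0}=0$, $\|X_n\|\le1$, and induction gives
$$X_{n+1}=X_n+\frac n\Theta(x_n-X_n),\qquad x_n-X_n=\pi_{n_0-1,n}x_{n_0}+Y_n.\tag{16}$$
Put $K=\max\{n,\sqrt\Theta\}\le N$ and
$$A_n=\sum_{1\le k<n}\frac{\pi_{k,n}}{\sqrt k},\qquad D_n=\sum_{k<n}\pi_{k,n}\sqrt k\,d_k,\qquad L_n=\sum_{k<n}\pi_{k,n}\sqrt{d_k}.$$
We have
$$L_n\le\sqrt{A_nD_n},\qquad A_n\le2\sqrt K,\qquad A_n\le C\Theta K^{-3/2}.\tag{17}$$
Only the last bound needs comment, and only for $n>\sqrt\Theta$. By (15), the terms with $k\ge n/2$ contribute at most $C\Theta n^{-3/2}$. Since $\pi_{k,n}$ increases with $k$, (15) also gives $\pi_{k,n}\le C\Theta/n^2$ for $k<n/2$, which handles the other terms.

*Step 2: a one-sided estimate.* We claim that
$$\langle Y_n,X_n\rangle\le C\sqrt{\frac rN}\,D_n.\tag{18}$$
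Let $Z=\Theta X_n$. Because $\gamma,\eta$ are constant, $Y_n=\gamma Y^T+\eta Y^S+Y^F$, where
$$Y^T=\sum_{k<n}\pi_{k,n}(T(k)-I)x_k,$$
$Y^S$ is defined similarly, and $Y^F$ collects the extragradient terms. By (11), $|\langle Y^F,Z\rangle|\le CKL_n^2$.

Let $P$ be the spectral projection of $\mathcal T$ for $\{|z|<1/K\}$, and put $G=\int_{|z|<1/K}z\,dE(z)$. On this disc, for $k\le K$, we have $|e^{kz}-1-kz|\le k^2|z|^2$ and $k|z|\le4|e^{kz}-1|$. Thus $k\|Gx_k\|\le4\sqrt{d_k}$ and $\|G^*Z\|=\|GZ\|\le4L_n$. The linear terms of $PY^T$ add up to $GZ$, and $\operatorname{Re}\langle GZ,Z\rangle\le0$. Consequently,
$$\operatorname{Re}\langle PY^T,Z\rangle\le\sum_{k<n}\pi_{k,n}k^2\|Gx_k\|\,\|G^*Z\|\le16KL_n^2.$$

For a unit vector $y$ in the range of $I-P$, Lemma 4 and (13) give
$$\begin{aligned}|\langle Z,y\rangle|&\le\sum_{k<n}\pi_{k,n}k\sqrt{d_k}\left(\int\frac{d\mu_y}{\Delta_k}\right)^{1/2}\\&\le\sqrt{D_n}\left(\int\sum_{k\le K}\frac{k^{3/2}}{\Delta_k}\,d\mu_y\right)^{1/2}\le CK^{5/4}r^{1/4}\sqrt{D_n}.\end{aligned}$$
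This bounds $\|(I-P)Z\|$. Moreover, $\|Y^T\|\le L_n$. Treating $\mathcal S$ in the same way and using (17), we obtain
$$\langle Y_n,Z\rangle\le C\left(KL_n^2+K^{5/4}r^{1/4}L_n\sqrt{D_n}\right)\le CK^{5/4}r^{1/4}\sqrt{A_n}\,D_n\le Cr^{1/4}\sqrt{\Theta N}\,D_n.$$
Division by $\Theta$ proves (18).

*Step 3: size of the averages.* Take squared norms in the first identity of (16) and sum. By (15), (16), and (18),
$$\max_{n\le N}\|X_n\|^2\le2\max_{n\le N}|\langle x_{n_0},X_n\rangle|+C\sqrt r\,\mathcal E_N+\frac{4N^3}{\Theta^2}.\tag{19}$$
The last term equals $4r/N=o(1)$. The first term on the right is also $o(1)$. Indeed, $\langle x_{n_0},x_k\rangle\to0$, while the coefficients of the $x_k$ in $X_n$ are nonnegative, are at most $k/\Theta$, and have sum at most one.

*Step 4: comparison with the iterates.* By (16) and Lemma 3,
$$\|x_n\|^2\le\|X_n\|^2+2\langle x_n-X_n,x_n\rangle\le\|X_n\|^2+2|\langle x_{n_0},x_n\rangle|+Cr\sqrt{d_n}\,L_n.$$
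Average this over $N/2\le n\le N$. On this range, (15) and (17) give
$$A_n\le C\Theta N^{-3/2},\qquad\sum D_n\le2\Theta N^{-1/2}\mathcal E_N,\qquad\sum d_n\le2\mathcal E_N.$$
By the Cauchy–Schwarz inequality, the average of $r\sqrt{d_n}L_n$ is at most $Cr\Theta N^{-2}\mathcal E_N=C\sqrt r\,\mathcal E_N$. Together with (19), this proves (14).

Suppose that $\lim\|x_n\|>0$. Then $r_N^{-1/2}\le C\mathcal E_N$ for large regular $N$, and $r_N^{-1/2}\le N^{-1/4}$ for nonregular $N$. Since $\sum_N\mathcal E_N/N\le3\sum_kd_k<\infty$, it follows that
$$\sum_N\frac1{N\sqrt{\rho(N^3)}}<\infty.$$
The integral test and a change of variable contradict (5). ∎

*Proof of (ii).* The iterates will follow a bump function centred at $s=n^2$. The semigroup $\mathcal S$ moves the bump, which must widen if it is to survive the averaging. At the position $s$, the semigroup $\mathcal T$ rotates an auxiliary component with period $\sqrt s$. Under the bump, $T(n)$ therefore makes almost one full turn. The small remaining angle changes sign across the bump, and we use it to produce the widening.

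*Step 1: scales.* For $t\ge1$, put
$$\varepsilon(t)=\int_1^\infty\frac1{(t/u)^{1/5}+(u/t)^{1/5}}\,\frac{du}{u\sqrt{\rho(u)}}.$$
As a function of $\log(t/u)$, the kernel is integrable, and each of its derivatives is bounded by a multiple of the kernel. Since (5) fails, we obtain
$$\varepsilon(t)\to0,\qquad\int_1^\infty\frac{\varepsilon(t)}t\,dt<\infty,\qquad|\varepsilon^{(j)}(t)|\le C_jt^{-j}\varepsilon(t).\tag{20}$$
In particular, $\varepsilon$ has comparable values at comparable arguments. Integration over $[1,2]$ and, for $t\ge2$, over $[t/2,t]$ gives
$$\varepsilon(t)\ge ct^{-1/5},\qquad\varepsilon(t)\ge c\rho(t)^{-1/2}.\tag{21}$$

Let $\ell$ be a large number. All constants below are independent of $\ell$ and $n$. Fix a smooth nondecreasing function $\nu$ with $\nu(t)=1$ for $t\le1$ and $\nu(t)=t$ for $t\ge2$. For $t\ge0$, define
$$N(t)=\ell\nu(t/\ell),\qquad W(t)=N(t)^2\varepsilon(N(t)),\qquad\kappa(t)=\frac{tW'(t)}{W(t)}.$$
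Then $N(t)\asymp\max\{t,\ell\}$, $|W^{(j)}|\le C_jWN^{-j}$, $|\kappa^{(j)}|\le C_jN^{-j}$, and $\kappa=0$ on $[0,\ell]$.

*Step 2: the semigroups.* Let $H_0=L^2(\mathbb R;\mathbb R)$ and $H_1=L^2(\mathbb R;\mathbb C)$, both regarded as real Hilbert spaces, and let $H=H_0\oplus H_1$. The variable is $s$, and $q=\sqrt s$ for $s>0$. Fix a smooth function $\zeta$ that vanishes on $]-\infty,1/2]$ and equals one on $[1,\infty[$. Define
$$u_1(s)=-\frac{\kappa(q)}{2\pi\gamma}\sqrt{\frac q{W(q)}},\qquad u_2(s)=\zeta(q/\ell)\sqrt{qW(q)},$$
extended by zero for $s\le0$. These functions are smooth, vanish for $s\le\ell^2/4$, and satisfy $u_1u_2=-q\kappa(q)/(2\pi\gamma)$.

Let $\Gamma$ be the closure of the operator from $H_0$ to $H_1$ given on $C_c^\infty$ by $\Gamma\psi=u_1\psi+\mathrm iu_2\psi'$. On $C_c^\infty$, its adjoint is
$$\Gamma^*f=u_1\operatorname{Re}f-(u_2\operatorname{Im}f)'.$$
Put $R=(I+\Gamma^*\Gamma)^{-1/2}$ and $\Lambda=\Gamma R$. Then $V\psi=(R\psi,\Lambda\psi)$ defines an isometry $V:H_0\to H$. The polar decomposition and the inequality $|y-y/\sqrt{1+y^2}|\le y^3$ for $y\ge0$ give, for test functions,
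$$\|\Lambda\psi-\Gamma\psi\|\le\|\Gamma\Gamma^*\Gamma\psi\|,\qquad\|\Lambda^*f-\Gamma^*f\|\le\|\Gamma^*\Gamma\Gamma^*f\|.\tag{22}$$

Let $z(s)=(2\pi\mathrm i-\varepsilon(q)^2)/q$ for $s\ge1$, and $z(s)=0$ otherwise. Let $B=-(2/\eta)\,d/ds$ on $H_0$, and let $Q=I-VV^*$. With $T_B$ from Lemma 5, define
$$T(t)(\psi,f)=(\psi,e^{tz}f),\qquad S(t)=VT_B(t)V^*+e^{-t}Q.$$
Lemma 5 shows that $\mathcal S\in\mathcal N(\rho)$. For $t\ge1$, the function $|ze^{tz}|$ is at most $C/t$ where $q\ge t$. Where $1\le q\le t$, (21) gives
$$|ze^{tz}|\le\frac C{t\varepsilon(q)^2}\le\frac{C\min\{\rho(t),t^{2/5}\}}t.$$
Hence $\mathcal T\in\mathcal N(\rho)$ as well. Finally, convexity gives
$$\|M_nx\|^2\le(1-\eta)\|x\|^2+\eta\|S(n)x\|^2\le\|x\|^2-\frac\eta2\|Qx\|^2.\tag{23}$$

*Step 3: translation.* Fix a real function $\chi\in C_c^\infty(]-1,1[)$ of $L^2$ norm one, and put
$$\psi_t(s)=W(t)^{-1/2}\chi\left(\frac{s-t^2}{W(t)}\right),\qquad v_n=V\psi_n.$$
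The $v_n$ are unit vectors. They tend weakly to zero because $n^2-W(n)\to\infty$.

Fix $n\ge1$ and abbreviate $N=N(n)$, $W=W(n)$, and $\varepsilon=\varepsilon(N)$. Primes on $\psi_n$ denote derivatives in $s$, and vector error terms are measured in norm. Direct differentiation gives $\|\partial_t^2\psi_t\|\le CN^2/W^2$ for $n\le t\le n+1$. By (21), $N^2/W^2\le C\varepsilon/N$. Therefore
$$\psi_{n+1}-\psi_n=-2n\psi_n'-\frac{\kappa(n)}n\left((s-n^2)\psi_n'+\frac12\psi_n\right)+O\left(\frac\varepsilon N\right).\tag{24}$$
Apply Lemma 5 with $t=n$ and $\tau=N$. Since $N/(W\rho(N))\le C\varepsilon/N$ by (21), we get
$$\eta(T_B(n)-I)\psi_n=-2n\psi_n'+O\left(\frac\varepsilon N\right).\tag{25}$$

*Step 4: widening.* Let $D$ denote multiplication by $e^{nz}-1$, so that $\|D\|\le2$. We claim that
$$\begin{aligned}\gamma\Lambda^*D\Lambda\psi_n&=-\frac{\kappa(n)}n\left((s-n^2)\psi_n'+\frac12\psi_n\right)+O\left(\frac\varepsilon N\right),\\ \|D\Lambda\psi_n\|^2&\le C\frac\varepsilon N.\end{aligned}\tag{26}$$
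If $n\le\ell/4$ and $\ell$ is large, then $\Gamma\psi_n=0$. Thus $\Lambda\psi_n=0$ by (22), and (26) holds because $\kappa(n)=0$.

Suppose that $n>\ell/4$, so that $N\asymp n$. On $J_n=[n^2-W,n^2+W]$ we have $|q-n|\le Cn\varepsilon$, and hence $q\asymp n$ for large $\ell$. With $\sigma=(N\varepsilon)^{-1/2}$, on this interval
$$|u_1^{(j)}|\le C_j\sigma n^{-2j},\qquad|u_2^{(j)}|\le C_j\sigma Wn^{-2j}.$$
Say that a smooth function $f$ *has size* $\vartheta$ if it is supported in $J_n$ and $\|f^{(j)}\|\le C_j\vartheta W^{-j}$ for all $j\ge0$. Then $\psi_n$ has size one. Since $W\le Cn^2$, each of $\Gamma,\Gamma^*$ multiplies sizes by $\sigma$.

Put $\omega(s)=2\pi(n-q)/q$. On $J_n$,
$$e^{nz}=\exp\left(\mathrm i\omega-\frac{n\varepsilon(q)^2}q\right),\qquad W^j|\omega^{(j)}|\le C_j\varepsilon,\qquad W^j\left|\partial_s^j\frac{n\varepsilon(q)^2}q\right|\le C_j\varepsilon^2.$$
Hence $D$ multiplies sizes by $\varepsilon$, and $D-\mathrm i\omega$ multiplies them by $\varepsilon^2$. Using (22), we conclude that
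$$\|D\Lambda\psi_n\|\le C(\varepsilon\sigma+\sigma^3),\qquad\Lambda^*D\Lambda\psi_n=\Gamma^*(\mathrm i\omega\Gamma\psi_n)+O(\varepsilon^2\sigma^2+\sigma^3).$$
Here $\varepsilon^2\sigma^2=\varepsilon/N$, and $\sigma^3\le C\varepsilon/N$ by (21). This proves the second estimate in (26).

The formulas for $\Gamma$ and $\Gamma^*$ give the exact identity
$$\gamma\Gamma^*(\mathrm i\omega\Gamma\psi_n)=-b\psi_n'-\frac12b'\psi_n,\qquad b=2\gamma u_1u_2\omega=2\kappa(q)(q-n).$$
We have $b(n^2)=0$, $b'(n^2)=\kappa(n)/n$, and $|b''|\le Cn^{-3}$ on $J_n$. Replacing $b$ by its tangent line at $n^2$ therefore produces an error of norm at most $CW/n^3\le C\varepsilon/N$. This completes the proof of (26).

*Step 5: conclusion.* For $w_n=M_nv_n-v_{n+1}$, the definitions give
$$V^*w_n=\psi_n-\psi_{n+1}+\eta(T_B(n)-I)\psi_n+\gamma\Lambda^*D\Lambda\psi_n,\qquad Qw_n=\gamma Q(0,D\Lambda\psi_n).$$
Since $\|(I-Q)w_n\|=\|V^*w_n\|$, (24)–(26) imply
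$$\sum_{n\ge1}\left(\|(I-Q)w_n\|+\|Qw_n\|^2\right)\le C\sum_{n\ge1}\frac{\varepsilon(N(n))}{N(n)}\le C\left(\varepsilon(\ell)+\int_\ell^\infty\frac{\varepsilon(t)}t\,dt\right).$$
The right side tends to zero as $\ell\to\infty$ by (20). In view of (23), Lemma 6 applies for large $\ell$. ∎

When the ratio $\gamma_n/\eta_n$ may vary, the cancellation behind (18) is lost and the threshold moves. The next theorem covers $t_n=n^p$ for every $p\ge0$.

**Theorem 8.** *Fix times $1\le t_1\le t_2\le\cdots$ with $\sup_nt_{2n}/t_n<\infty$.*

(i) *If (6) holds and $\mathcal T,\mathcal S\in\mathcal N(\rho)$, then, for all admissible parameters, every sequence satisfying (4) for $n\ge n_0$ converges strongly to $\operatorname{Proj}_\Omega x_{n_0}$.*

(ii) *Suppose that (6) fails. Let $(\gamma^{(0)},\eta^{(0)})$ and $(\gamma^{(1)},\eta^{(1)})$ be linearly independent pairs of positive numbers, each with sum less than one. For every $\delta\in]0,1[$ there are $\mathcal T,\mathcal S\in\mathcal N(\rho)$ on a separable Hilbert space and a sequence (4) satisfying (12), in which all $F_i=0$ and $(\gamma_n,\eta_n)$ takes only these two values.*

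*Proof.* (i) Assume again that $x_n\rightharpoonup0$ and $\|x_{n_0}\|\le1$. Summing the estimate of Lemma 3 over $k<n$, and then applying the Cauchy–Schwarz and Hardy inequalities, we get
$$\sum_n\frac{\left|\|x_n\|^2-\langle x_{n_0},x_n\rangle\right|}{n\rho(n^2t_n)}\le C\sum_n\frac{\sqrt{d_n}}n\sum_{k<n}\sqrt{d_k}\le C\sum_nd_n<\infty.$$
The times grow at most polynomially, so (6) gives $\sum_n1/(n\rho(n^2t_n))=\infty$. The numerators on the left converge to $\lim\|x_n\|^2$, which must therefore be zero.

(ii) Fix a large integer $J$, and let $H$ have an orthonormal basis $\{e_j:j\ge J\}$. Partition the positive integers into $I_J=[1,2^{J+1}[$ and $I_j=[2^j,2^{j+1}[$ for $j>J$. Define $\xi_j$ by $\xi_j\sum_{n\in I_j}t_n=\pi/2$. With constants independent of $J$,
$$\xi_j\asymp\frac1{2^jt_{2^j}}\asymp\xi_{j+1},\qquad\xi_j\le t_n\xi_j\le C2^{-j}\quad(n\in I_j).$$
Let $R_je_j=e_{j+1}$ and $R_je_{j+1}=-e_j$, and let $R_j$ vanish on the other basis vectors. Put
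$$G_0=\sum_{j\text{ even}}\xi_jR_j,\qquad G_1=\sum_{j\text{ odd}}\xi_jR_j.$$
The two equations $\gamma^{(i)}B_0+\eta^{(i)}B_1=G_i$, $i=0,1$, determine bounded skew-adjoint tridiagonal operators $B_0,B_1$. Take $T(t)=T_{B_0}(t)$ and $S(t)=T_{B_1}(t)$.

For $n\in I_j$, use the pair of weights with index $i\equiv j\pmod2$. Define $v_1=e_J$ and $v_{n+1}=e^{t_nG_i}v_n$. During $I_j$, this unit vector rotates from $e_j$ to $e_{j+1}$, so $v_n\rightharpoonup0$. For $n\in I_j$ and $B\in\{B_0,B_1,G_0,G_1\}$, we have $\|Bv_n\|\le C\xi_j$ and $\|B^2v_n\|\le C\xi_j^2$.

Compare both $M_nv_n$ and $v_{n+1}$ with $v_n+t_nG_iv_n$, using Lemma 5 with $\tau=2^{j/2}$ for the former. Since $I_j$ has at most $2^{j+1}$ elements,
$$\sum_n\|M_nv_n-v_{n+1}\|\le C\sum_{j\ge J}\left(2^{-j/2}+\frac1{\rho(2^{j/2})}\right).$$
This tends to zero as $J\to\infty$ because (6) fails. Apply Lemma 6 with $Q=0$. ∎

## 4. Application

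We first show that the mean ergodic statement [1, Theorem 9] needs its viscosity step for strong convergence even when the mappings are orthogonal and the weights are constant.

**Theorem 9.** *Let $\alpha,\gamma,\eta>0$ have sum one, and let $\delta\in]0,1[$. There are orthogonal operators $T,S$ on a separable real Hilbert space and a sequence*
$$x_{n+1}=\alpha x_n+\gamma T^nx_n+\eta S^nx_n,\qquad n\ge1,\tag{27}$$
*that satisfies (12), with $\Omega$ the space of common fixed vectors of $T$ and $S$.*

*Proof.* Take the example of Theorem 7(ii) for $\rho(t)=\sqrt t$, with sequence $\{x_n\}$. We use the classical dilation construction [15]. For $U\in\{T(1),S(1)\}$, define an isometry of $H'=H\oplus H\oplus\cdots$ by
$$U'(y_0,y_1,\dots)=\left(Uy_0,(I-U^*U)^{1/2}y_0,y_1,\dots\right).$$
It extends to the orthogonal operator
$$\begin{pmatrix}U'&I-U'U'^*\\0&U'^*\end{pmatrix}$$
on $H'\oplus H'$. Call the two resulting operators $T,S$. Let $\{\hat x_n\}$ be the sequence (27) started at $\hat x_1=(x_1,0,\dots)\in H'\oplus\{0\}$. Its first coordinate is $x_n$, so $\|\hat x_n\|\ge(1-\delta)\|\hat x_1\|$.

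Inequality (10) gives $\hat x_n-T^n\hat x_n\to0$ and $\hat x_n-S^n\hat x_n\to0$, and thus $\hat x_{n+1}-\hat x_n\to0$. As in Schu [16],
$$\|\hat x_n-T\hat x_n\|\le2\|\hat x_{n+1}-\hat x_n\|+\|\hat x_{n+1}-T^{n+1}\hat x_{n+1}\|+\|\hat x_n-T^n\hat x_n\|\to0,$$
and likewise for $S$. As in Lemma 2, it follows that $\hat x_n\rightharpoonup p=\operatorname{Proj}_\Omega\hat x_1$. But $\|p\|^2=\langle p,\hat x_1\rangle=\lim\langle x_n,x_1\rangle=0$. Restriction to $\Omega^\perp$ finishes the proof. ∎

Finally, we return to the condition $\sum\theta_n=\infty$ in the full method.

**Theorem 10.** *Let $\{\theta_n\}\subset[0,1[$.*

(i) *Under the hypotheses of Theorem 7(i) or Theorem 8(i), suppose that $g$ is Lipschitz, $A$ is bounded and linear, and $\sum\theta_n<\infty$. Then every sequence (3) converges strongly to a point of $\Omega$.*

(ii) *In each example of Theorems 7(ii), 8(ii), and 9, take $g=0$ and $A=I/2$ in (3) and keep the initial point. Then*
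$$(1-\delta)\prod_{k<n}\left(1-\frac{\theta_k}2\right)\le\frac{\|x_n\|}{\|x_1\|}\le\prod_{k<n}\left(1-\frac{\theta_k}2\right),$$
*and $\{x_n\}$ converges strongly if and only if $\sum\theta_n=\infty$.*

*Proof.* (i) We have $\|x_{n+1}-M_nx_n\|\le C\theta_n(1+\|x_n\|)$, so $\{x_n\}$ is bounded. For $n\ge n_0$, it therefore stays within $C\sum_{k\ge n_0}\theta_k$ of the sequence (4) started at $x_{n_0}$, which converges strongly to a point of $\Omega$. Letting $n_0\to\infty$ shows that $\{x_n\}$ is Cauchy and that its limit lies in $\Omega$.

(ii) The $n$th term of (3) is the $n$th term of the example multiplied by $\prod_{k<n}(1-\theta_k/2)$. Both assertions follow from (12). ∎

The limit in Theorem 10(i) need not solve the variational inequality by which [1] selects a particular point of $\Omega$. The convergence proofs also use the normality of the semigroups and the self-adjointness of the $F_i$, and we make no convergence claim without these assumptions.
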